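# Linear Complementarity and Monotone Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear complementarity problem (LCP), each pair of variables is confined to a monotone curve with a single corner. We let each of the $n$ pairs range over an arbitrary monotone polygonal curve with up to $N$ segments. The vertices are given by an oracle, so $N$ may be exponentially large, and no convexity is assumed. We prove that, if the matrix is sufficient, this problem reduces deterministically to $O(n\log N)$ ordinary LCPs of order $O(n^2)$ with sufficient matrices. We obtain algorithms polynomial in $n$, $\log N$ and the bit size of the data in two cases: matrices of polynomially bounded handicap, and P-matrices given with an $n$-step vector. The second case implies that ARRIVAL, the reachability problem for switch graphs, is decidable in polynomial time. The proof combines the duality theorem of Fukuda and Terlaky, an argument on sign-reversing vectors, and Clarkson's reweighting technique.

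## 1 Introduction

The complementarity problem studied in this paper asks for vectors $z$ and $w$ in $R^n$ with

$$w=Az+b,\qquad (z_i,w_i)\in\Gamma_i\quad (i=1,\dots,n). \tag{1.1}$$

Here $A$ is a rational $n\times n$ matrix and $b$ is a rational vector. Each $\Gamma_i$ is a *chain*: a polygonal curve in the plane, unbounded at both ends, along which the first coordinate never decreases and the second never increases. If every $\Gamma_i$ is the boundary of the nonnegative quadrant, then (1.1) is the linear complementarity problem (LCP).

Systems of this kind go back to the work of Minty [15] and of Sandberg and Willson [17] on networks of monotone elements. In the LCP case, a natural hypothesis is that $A$ is *sufficient*, a notion due to Cottle, Pang and Venkateswaran [3]. For such matrices, Fukuda and Terlaky [7] derived a duality theorem and the finiteness of the criss-cross method from sign conditions alone. Interior-point methods solve the sufficient LCP in time polynomial in its size and in a parameter called the handicap [13]; see [6, 14] for recent improvements.

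When the chains have $N$ segments, the two classical approaches depend at least linearly on $N$ in the worst case. One follows a path and pivots at every vertex it meets [12]. The other rewrites the system as an LCP whose order grows with $N$ [5]. Neither helps when the chains are exponentially long, as with the staircase formed by the points $(\lceil k/2\rceil,-\lfloor k/2\rfloor)$, $0\le k\le 2^n$. Separable convex programs can be solved without listing their breakpoints [11], but (1.1) need not come from a convex program.

The closest earlier work is Clarkson's algorithm [1] for linear programs with many constraints, and its extension to violator spaces by Gärtner, Matoušek, Rüst and Škovroň [9]. The extension solves generalized P-matrix LCPs with a fixed number of blocks in expected linear time. We borrow Clarkson's idea of repeatedly doubling weights, together with his counting argument.

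We have two goals. The first is to show that, for a sufficient matrix, the length of the chains matters only through its logarithm. We replace each chain by $O(n)$ of its chords and solve the resulting small problem. Its solution may be far from a true solution in almost every coordinate. However, unless it already solves (1.1), the absence of strictly sign-reversing vectors forces it to select the correct chord in at least one coordinate where it is off the chain. We cannot tell which coordinate this is, and reweighting does not need to know.

The second goal is to derive polynomial algorithms. One of them applies to ARRIVAL, introduced by Dohrau, Gärtner, Kohler, Matoušek and Welzl [4], who placed it in NP $\cap$ co-NP and asked whether it lies in P. The best earlier bound known to us is $2^{O(\sqrt n\log n)}$, due to Gärtner, Haslebacher and Hoang [8]. We decide ARRIVAL by solving $O(n^4)$ systems of linear equations. We do not obtain a polynomial algorithm for the general sufficient LCP.

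## 2 Reduction Theorem

Let $K=\{(\alpha,-\beta)\mid \alpha,\beta\ge0\}$. A *chain* $\Gamma$ is specified by *vertices* $v_0,\dots,v_m\in R^2$, $m\ge 1$, and two directions $d_-,d_+$, such that

$$d_-,\quad v_1-v_0,\quad\dots,\quad v_m-v_{m-1},\quad d_+\ \in\ K\setminus\{0\}. \tag{2.2}$$

It is the union of its *pieces*, namely the ray $\{v_0-td_-\mid t\ge0\}$, the *segments* $[v_{a-1},v_a]$ for $a=1,\dots,m$, and the ray $\{v_m+td_+\mid t\ge0\}$. If a point $x$ precedes a point $x'$ on $\Gamma$, then $x'-x\in K$. The function $z-w$ increases strictly along $\Gamma$.

A *subchain* is obtained by discarding some vertices other than $v_0$ and $v_m$, and keeping $d_-$ and $d_+$. It is again a chain. Its segments $[v_k,v_l]$ are called *chords*, and such a chord *covers* the segments $k+1,\dots,l$ of $\Gamma$.

Throughout, each chain in (1.1) has at most $N$ segments, where $N\ge 2$. We are given $A$, $b$, the directions of the rays, and the number of segments of each chain. An oracle returns the $k$-th vertex of $\Gamma_i$ on input $(i,k)$. All data are rational numbers of at most $L$ bits.

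A vector $z$ is *strictly sign-reversing* (s.s.r.) for $A$ if

$$z_i(Az)_i\le0\ \text{ for all } i,\qquad z_j(Az)_j<0\ \text{ for some } j. \tag{2.3}$$

The matrix $A$ is *column sufficient* if it has no s.s.r. vector, and *sufficient* if both $A$ and $A^T$ are column sufficient. It is a *P-matrix* if all its principal minors are positive. Equivalently, $z_i(Az)_i\le 0$ for all $i$ implies $z=0$; see [2]. For $\kappa\ge0$, it is a *$P_*(\kappa)$-matrix* if

$$\sum_i\phi\big(z_i(Az)_i\big)\ge0\ \text{ for all } z,\qquad\text{where }\ \phi(t)=t+4\kappa\max(t,0). \tag{2.4}$$

The least such $\kappa$ is the *handicap*. Both P-matrices and $P_*(\kappa)$-matrices are sufficient; see [18].

Our main result is the following.

**Theorem 2.1 (Reduction Theorem) :** *Let $\mathcal C$ be the class of sufficient matrices, the class of P-matrices, or the class of $P_*(\kappa)$-matrices, and let $A\in\mathcal C$. There is a deterministic algorithm which finds an exact solution of (1.1), or shows that there is none, by solving at most*

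$$1+4n\log_2N$$

*ordinary LCPs. Each of them has order at most $8n^2$, size polynomial in $n$ and $L$, and its matrix in $\mathcal C$. The remaining work takes time polynomial in $n$, $\log N$ and $L$.*

Here, to solve an LCP means to return a rational solution of polynomial size or to report that no solution exists. Since the LCP is a special case of (1.1), the two problems are polynomially equivalent for each of the three classes.

An LCP with a $P_*(\kappa)$-matrix can be solved in time polynomial in its size and $\kappa$ [13, 14]. This gives a first consequence.

**Corollary 2.2.** *If $A$ is a $P_*(\kappa)$-matrix, then (1.1) can be solved in time polynomial in $n$, $\log N$, $L$ and $\kappa$.*

The second consequence needs no bound on the handicap. For $S\subseteq\{1,\dots,n\}$, let $H_S$ be the matrix whose $i$-th column is the $i$-th column $A_i$ of $A$ if $i\in S$, and the unit vector $e_i$ otherwise. A vector $p$ is an *$n$-step vector* of a P-matrix $A$ if

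$$H_S^{-1}p>0\quad\text{for all } S. \tag{2.5}$$

Such vectors were used by Pang and Chandrasekaran [16] to solve the LCP in a linear number of pivots.

**Theorem 2.3 (The $n$-Step Case) :** *If $A$ is a P-matrix given with an $n$-step vector, then (1.1) can be solved in time polynomial in $n$, $\log N$ and $L$. The algorithm solves $O(n^3\log N)$ systems of $n$ linear equations.*

Sufficiency in Theorem 2.1 cannot be weakened to nonnegativity of the principal minors. Consider the strictly triangular system

$$w_1=0,\qquad w_2=-z_1,\qquad w_3=z_2-z_1,$$

where $\Gamma_1$ and $\Gamma_3$ are the line $w=0$. Let $\Gamma_2$ have rays of direction $(1,-1)$ and vertices $(k+\frac12,-k)$, $0\le k\le N$, except that at most one vertex is moved to $(k,-k)$. A solution exists exactly when $z_2+w_2$ vanishes somewhere on $\Gamma_2$, that is, when a vertex has been moved. Thus a deterministic algorithm must ask for all $N+1$ vertices in the worst case.

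In the next section we treat chains that are listed explicitly. The reduction itself is given in Section 4.

## 3 Chains and Complementarity

We need conversions of (1.1) into an LCP which preserve the class of the matrix. We write $s\perp t$ for the conditions $s\ge0$, $t\ge0$, $st=0$.

**Lemma 3.1.** *Suppose that every chain has at most $m$ segments. Then (1.1) is equivalent to an LCP of order at most $(2m+2)n$, computable in polynomial time from the lists of vertices. Its matrix is sufficient if $A$ is, and is a $P_*(\kappa)$-matrix if $A$ is.*

**Proof.** Consider one chain, with vertices $v_a=(\zeta_a,\omega_a)$ for $a=0,\dots,m$, say. For each non-vertical piece, let $\sigma\ge0$ be minus its slope. For each non-vertical segment $a$, put $\ell_a=\zeta_a-\zeta_{a-1}$ and introduce variables $y_a,\eta_a$ subject to

$$y_a\perp w-\omega_{a-1}+\sigma_ay_a+\eta_a,\qquad \eta_a\perp \ell_a-y_a. \tag{3.6}$$

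For each ray which is not vertical, introduce one variable, subject respectively to

$$y_-\perp -w+\omega_0+\sigma_-y_-,\qquad y_+\perp w-\omega_m+\sigma_+y_+. \tag{3.7}$$

Finally, reading absent variables as zero, put

$$z=\zeta_0-y_-+\sum_a y_a+y_+. \tag{3.8}$$

Fix $w$. The values of $y_a$ allowed by (3.6) are as follows.

- If $w>\omega_{a-1}$, the first slack is positive, so $y_a=0$.
- If $w<\omega_a$, then $\eta_a$ must be positive, so $y_a=\ell_a$.
- Otherwise $\eta_a$ and the first slack both vanish, and the condition says that $(\zeta_{a-1}+y_a,w)$ lies on segment $a$.

In the same way, $y_+=0$ if $w>\omega_m$, and otherwise $(\zeta_m+y_+,w)$ must lie on the last ray. Also $y_-=0$ if $w<\omega_0$, and otherwise $(\zeta_0-y_-,w)$ must lie on the first ray. Adding these contributions, we see that the possible values of (3.8) are exactly the numbers $z$ with $(z,w)\in\Gamma$.

Let $y^i$ be the vector of all variables belonging to $\Gamma_i$. Up to constant terms, (3.8) reads $z_i=c_i^Ty^i$, and the slacks in (3.6) and (3.7) read $c_iw_i+Q_iy^i$, with the same vector $c_i$. The matrix $Q_i$ is the sum of a nonnegative diagonal matrix and a skew-symmetric matrix. Substituting $w=Az+b$ gives an LCP with matrix

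$$M=CAC^T+Q,$$

where $C$ and $Q$ are block diagonal with blocks $c_i$ and $Q_i$. For any $y$, put $u=C^Ty$. Then, for each $i$,

$$\sum_{j\text{ in block }i}y_j(My)_j=u_i(Au)_i+(y^i)^TQ_iy^i\ \ge\ u_i(Au)_i. \tag{3.9}$$

Suppose that $A$ is sufficient and that $y_j(My)_j\le0$ for all $j$. By (3.9), every $u_i(Au)_i$ is nonpositive, and hence zero. By (3.9) again, every $y_j(My)_j$ is zero. So $M$ is column sufficient. The same argument applies to $M^T=CA^TC^T+Q^T$.

The function $\phi$ in (2.4) is increasing and subadditive. Therefore (3.9) gives $\sum_j\phi(y_j(My)_j)\ge\sum_i\phi(u_i(Au)_i)$, which proves the last assertion. ∎

We use the duality theorem of Fukuda and Terlaky [7, Theorem 2.1] in the following form. If $M$ is sufficient and the LCP with data $(M,q)$ has no solution, then some $u\ge0$ satisfies $M^Tu\le0$ and $q^Tu=-1$. Hence this LCP is solvable if and only if the inequalities $y\ge0$, $My+q\ge0$ are feasible (see also [3]).

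**Lemma 3.2.** *Let $A$ be sufficient. Then replacing the chains by subchains does not affect the solvability of (1.1).*

**Proof.** By Lemma 3.1 and the duality theorem, solvability is equivalent to the feasibility of $w=Az+b$, (3.8), and the inequalities in (3.6) and (3.7). In this linear system each $\eta_a$ can be taken arbitrarily large. The variables $y_a$ then matter only through their sum, which ranges over $[0,\zeta_m-\zeta_0]$. So feasibility depends on each chain only through $d_-$, $v_0$, $v_m$ and $d_+$, and these are shared by all subchains. ∎

For directions $d_i=(\alpha_i,-\beta_i)\in K\setminus\{0\}$, $i=1,\dots,n$, let $H(d)$ be the matrix with columns $\alpha_iA_i+\beta_ie_i$.

**Lemma 3.3.** *If $A$ is a P-matrix, then $\det H(d)>0$. If moreover $p$ is an $n$-step vector, then $H(d)^{-1}p>0$.*

**Proof.** By multilinearity, $\det H(d)$ is a combination of the numbers $\det H_S$, with nonnegative coefficients which are not all zero. Each $\det H_S$ is a principal minor of $A$, or is $1$ if $S=\emptyset$, so it is positive.

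Now replace column $i$ by $p$ and expand in the other columns. The determinants which occur are $(\det H_S)(H_S^{-1}p)_i>0$, again with nonnegative coefficients not all zero. Cramer's rule gives the second assertion. ∎

The matrix of Lemma 3.1 need not be a P-matrix, even if $A$ is. For that class we use a different conversion.

**Lemma 3.4.** *Suppose that $A$ is a P-matrix and every chain has at most $m$ segments. Then (1.1) is equivalent to an LCP with a P-matrix of order at most $(m+1)n$, computable in polynomial time from the lists of vertices.*

**Proof.** For a chain with vertices $v_0,\dots,v_m$, introduce pairs $r_a\perp s_a$, $a=0,\dots,m$, with

$$s_a=1-r_{a-1}+r_a\qquad(a=1,\dots,m), \tag{3.10}$$

$$(z,w)=v_0-s_0d_-+\sum_{a=1}^m(r_{a-1}-r_a)(v_a-v_{a-1})+r_md_+. \tag{3.11}$$

For $a\ge1$, complementarity means $r_a=\max(0,r_{a-1}-1)$. Thus (3.11) runs through the first ray when $r_0=0$, and through the rest of the chain when $s_0=0$.

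Substitute (3.11) into $w=Az+b$. Up to sign, the coefficient matrix of the $n$ variables $s_0$ is $H(d)$ for the directions of the first rays. It is nonsingular by Lemma 3.3. So the system takes the form $s=Mr+q$.

Suppose that $s=Mr$ and $r_js_j\le0$ for all $j$. Then (3.10) and (3.11) hold without the constants $1$ and $v_0$, and they define vectors with $w=Az$. Within one chain we have $r_a(r_a-r_{a-1})\le0$, so $r_a$ lies between $0$ and $r_{a-1}$.

- If $r_0>0$, then $s_0\le 0$, all coefficients in (3.11) are nonnegative, and $(z_i,w_i)\in K\setminus\{0\}$.
- If $r_0<0$, then likewise $(z_i,w_i)\in -K\setminus\{0\}$.
- If $r_0=0$, then all $r_a$ vanish and $(z_i,w_i)=-s_0d_-$.

In every case $z_iw_i\le0$. As $A$ is a P-matrix, $z=w=0$. So only the third case occurs, and $r=0$. Hence $M$ is a P-matrix. ∎

## 4 Chords, Weights and the Reduction Theorem

The following lemma is the heart of the paper. As in Case 1 of [7, Lemma 3.4], the contradiction comes from subtracting two candidate solutions to obtain an s.s.r. vector.

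**Lemma 4.1.** *Let $A$ be column sufficient. Let $(z^*,w^*)$ solve (1.1) for chains $\Gamma_i$, and let $(z,w)$ solve it for subchains $\Gamma_i'$. Suppose that*

$$J=\{i\mid (z_i,w_i)\notin\Gamma_i\}$$

*is nonempty. Then the following statements hold:*

(1) *for each $i\in J$, the point $(z_i,w_i)$ lies in the relative interior of a chord $[v_k,v_l]$ of $\Gamma_i'$ which covers at least two segments;*

(2) *for at least one $i\in J$, the point $(z_i^*,w_i^*)$ lies on $\Gamma_i$ strictly between the two ends of this chord.*

**Proof.** Write $x_i=(z_i,w_i)$ and $x_i^*=(z_i^*,w_i^*)$.

(1) The rays and vertices of $\Gamma_i'$ lie on $\Gamma_i$, and so does every chord covering a single segment. This proves (1). A horizontal or vertical chord also lies on $\Gamma_i$, by (2.2). Hence, for $i\in J$, both $x_i-v_k$ and $v_l-x_i$ lie in the interior of $K$.

(2) Suppose that (2) fails. There are two kinds of indices.

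*Case 1: $i\notin J$.* Both $x_i$ and $x_i^*$ lie on $\Gamma_i$. Their difference is in $K$ or in $-K$, so $(z_i-z_i^*)(w_i-w_i^*)\le0$.

*Case 2: $i\in J$.* Either $v_k-x_i^*\in K$ or $x_i^*-v_l\in K$. Accordingly, $x_i-x_i^*$ or $x_i^*-x_i$ lies in the interior of $K$, so $(z_i-z_i^*)(w_i-w_i^*)<0$.

Since $w-w^*=A(z-z^*)$ and $J\ne\emptyset$, the vector $z-z^*$ is s.s.r. This contradicts column sufficiency. ∎

Now give each segment of a chain a positive weight, and let $T$ be the total weight. A subchain is *balanced* if each chord either covers a single segment or covers weight at most $T/(2n)$.

**Lemma 4.2.** *Every weighted chain has a balanced subchain with at most $4n-1$ chords.*

**Proof.** Start at $v_0$, and repeatedly take the chord which covers the most segments among those allowed. Any two consecutive chords then cover weight greater than $T/(2n)$. If there were at least $4n$ chords, they would cover weight greater than $T$. ∎

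**Reweighting method**

```
procedure Reweight(A, b, Γ_1, ..., Γ_n);
    give weight 1 to every segment of every chain;
    loop
        for each i, let Γ'_i be the balanced subchain of Lemma 4.2;
(*)     solve (1.1) for Γ'_1, ..., Γ'_n;
        if there is no solution then
            STOP: report "unsolvable"              {by Lemma 3.2}
        endif;
        let (z, w) be the solution found;
        J := {i | (z_i, w_i) is not on Γ_i};
        if J is empty then
            STOP: return (z, w)
        endif;
        for each i in J, double the weight of every segment
            covered by the chord containing (z_i, w_i)
    endloop.
```

**Theorem 4.3 (Termination of the Reweighting Method) :** *If $A$ is sufficient, the reweighting method stops with a correct answer after at most $1+4n\log_2N$ executions of step $(*)$.*

**Proof.** If (1.1) is unsolvable, then by Lemma 3.2 so is the first subproblem, and the method stops correctly. Otherwise every subproblem is solvable, and the method can stop only with a solution.

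Fix a solution $(z^*,w^*)$. For each $i$, mark one segment of $\Gamma_i$ containing $(z_i^*,w_i^*)$. If there is no such segment, mark an arbitrary one. Let $\mu_i$ be the current weight of the marked segment, and $T_i$ the current total weight of $\Gamma_i$.

Consider a round in which the method does not stop. By Lemma 4.1 (2), at least one marked segment has its weight doubled, so $\prod_i\mu_i$ at least doubles. By Lemma 4.1 (1) and balance, each $T_i$ grows by a factor of at most $1+1/(2n)$. After $r$ such rounds we therefore have

$$2^r\ \le\ \prod_i\mu_i\ \le\ \prod_iT_i\ \le\ N^n\Big(1+\frac1{2n}\Big)^{nr}\ \le\ N^ne^{r/2}. \tag{4.12}$$

Since $e^{1/2}<2^{3/4}$, it follows that $r\le4n\log_2N$. ∎

We can now prove the reduction theorem.

**Proof of Theorem 2.1.** Run the reweighting method. Carry out step $(*)$ by Lemma 3.4 if $\mathcal C$ is the class of P-matrices, and by Lemma 3.1 otherwise. With $m\le4n-1$, the resulting LCP has order at most $8n^2$ and its matrix is in $\mathcal C$. It is built only from the given data and from vertices of the original chains, so its size is polynomial in $n$ and $L$. Theorem 4.3 bounds the number of rounds.

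The weights need not be stored one by one. Each round doubles them on at most one interval of indices per chain. After $r$ rounds, the weights of a chain are therefore constant on each of at most $2r+1$ intervals, and are integers at most $2^r$. The weight of any interval can be computed from this description, and each chord of Lemma 4.2 can be found by binary search.

Finally, $z-w$ increases strictly along a chain. So binary search also decides whether $(z_i,w_i)\in\Gamma_i$, using $O(\log N)$ calls to the oracle. All this takes time polynomial in $n$, $\log N$ and $L$. ∎

## 5 Pivoting and Token Routing

When an $n$-step vector is available, step $(*)$ can be done by following a path, as in [12, 16]. The path meets each vertex at most once. This would be too slow on the original chains, but the subchains have few vertices.

**Proof of Theorem 2.3.** Run the reweighting method. In step $(*)$, consider the parametric system

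$$w=Az+b-\lambda p,\qquad (z_i,w_i)\in\Gamma_i'\quad(i=1,\dots,n), \tag{5.13}$$

where $p$ is the $n$-step vector. Choose one piece of each subchain, and write the points of its line as $(\zeta_i,\omega_i)+t_id_i$, where $(\zeta_i,\omega_i)$ is a vertex of the piece and $d_i\in K$ is its direction. The equation in (5.13) becomes

$$H(d)\,t=\lambda p+\omega-A\zeta-b. \tag{5.14}$$

By Lemma 3.3 it has a unique solution $t(\lambda)$, and every component of $t(\lambda)$ is a strictly increasing affine function.

Begin with the first ray of each subchain. For all sufficiently negative $\lambda$, the solution of (5.14) lies on these rays. Increase $\lambda$ until either $\lambda=0$ or some point $(z_i,w_i)$ reaches the forward end of its piece. In the first case step $(*)$ is complete. In the second case, replace that piece by the next one; if several points arrive together, treat them one at a time. The current point also satisfies the new system (5.14), so the path continues from it, and again all points move forward.

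The subchains have at most $4n^2$ vertices altogether, so there are at most $4n^2$ replacements. Each system (5.14) is formed directly from the input, so all numbers have polynomial size. Theorem 4.3 and the bookkeeping in the proof of Theorem 2.1 complete the proof. ∎

A *routing network* consists of nodes $1,\dots,n$ and some terminals. Each node has two outgoing arcs, labelled $0$ and $1$, each leading to a node or a terminal. Each node also has an infinite binary word, and the $k$-th token to leave the node takes the arc named by the $k$-th letter. Initially node $i$ holds $h_i$ tokens. Tokens move one at a time, and a run is *complete* when all of them are at terminals.

For $\varepsilon\in\{0,1\}$, let $f_i^\varepsilon(k)$ be the number of letters $\varepsilon$ among the first $k$ letters of the word at node $i$.

**Theorem 5.1 (Routing Theorem) :** *Suppose that a routing network is given with an oracle for the numbers $f_i^\varepsilon(k)$, and with a bound $N$ such that, in some complete run, each node sends at most $N$ tokens. Then the number of tokens reaching each terminal in that run can be computed in time polynomial in $n$ and $\log N$.*

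**Proof.** We make tokens divisible and let a small fraction be lost on each arc that leads to a node. Such discounting was used by Haslebacher [10] to express ARRIVAL as a fixed point problem for an $\ell_1$-contraction. Put $\gamma=1-1/(2nN)$.

Let $P_\varepsilon$ be the $n\times n$ matrix whose $(j,i)$ entry is $1$ if arc $\varepsilon$ of node $i$ leads to node $j$, and $0$ otherwise. Let $\Gamma_i$ have vertices $(f_i^0(k),-f_i^1(k))$, $0\le k\le N$, and rays of direction $(1,-1)$. Regard $z_i$ and $-w_i$ as the flows on the two arcs leaving $i$, and consider

$$z-w=h+\gamma(P_0z-P_1w),\qquad (z_i,w_i)\in\Gamma_i\quad (i=1,\dots,n). \tag{5.15}$$

For $S\subseteq\{1,\dots,n\}$, let $P_S$ take its $i$-th column from $P_0$ if $i\in S$, and from $P_1$ otherwise. It is nonnegative with column sums at most $1$. Hence $I-\theta P_S$ is nonsingular for $0\le\theta\le\gamma$, so $\det(I-\gamma P_S)>0$. Moreover $(I-\gamma P_S)^{-1}=\sum_{k\ge 0}(\gamma P_S)^k\ge I$ entrywise.

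The system (5.15) is of the form (1.1) with

$$A=(I-\gamma P_1)^{-1}(I-\gamma P_0),\qquad b=-(I-\gamma P_1)^{-1}h,$$

and $H_S=(I-\gamma P_1)^{-1}(I-\gamma P_S)$. Thus $\det H_S>0$ for all $S$, and $A$ is a P-matrix. With $\mathbf 1$ the all-one vector, $p=(I-\gamma P_1)^{-1}\mathbf 1$ is an $n$-step vector, because

$$H_S^{-1}p=(I-\gamma P_S)^{-1}\mathbf 1>0.$$

As $h_i\le N$, all data have size polynomial in $n$ and $\log N$. So Theorem 2.3 gives a solution of (5.15) in polynomial time. This solution is unique, since two solutions satisfy $(z_i-z_i')(w_i-w_i')\le0$ for all $i$ and $A$ is a P-matrix.

It remains to recover the token counts. Extend each $f_i^\varepsilon$ to $[0,N]$ by linear interpolation, and write $f^\varepsilon(t)=(f_i^\varepsilon(t_i))_i$. Let $t_i^*$ be the number of tokens sent by node $i$ in the given run. Since the run is complete,

$$t^*=h+P_0f^0(t^*)+P_1f^1(t^*).$$

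The functions $f_i^\varepsilon$ are nondecreasing. So the continuous map $t\mapsto h+\gamma(P_0f^0(t)+P_1f^1(t))$ sends the box $0\le t\le t^*$ into itself, and has a fixed point $t$ there. Then $z=f^0(t)$, $w=-f^1(t)$ solves (5.15), and is therefore the computed solution.

For a terminal $\tau$, let $F_\tau$ be the flow into $\tau$ in this solution, and let $F_\tau^*$ be the number of tokens reaching $\tau$. Since $t\le t^*$, we have $F_\tau\le F_\tau^*$. Let $G\le nN$ be the total flow on arcs leading to nodes. Summing the equations in (5.15) gives $G+\sum_\tau F_\tau=\sum_ih_i+\gamma G$. As $\sum_\tau F_\tau^*=\sum_ih_i$, we obtain

$$\sum_\tau(F_\tau^*-F_\tau)=(1-\gamma)G\le\tfrac12. \tag{5.16}$$

All terms are nonnegative, so $F_\tau^*=\lceil F_\tau\rceil$ for every terminal. ∎

In ARRIVAL [4], each vertex of a directed graph has two outgoing arcs, which it uses alternately, starting with a specified one. A train starts at a given origin, and the question is whether it ever reaches a given destination.

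**Corollary 5.2.** *ARRIVAL is decidable in deterministic polynomial time. For a graph with $n$ vertices, the algorithm solves $O(n^4)$ systems of at most $n$ linear equations.*

**Proof.** Declare as terminals the destination and all vertices from which it cannot be reached. We may assume that the origin is not a terminal. The other vertices form a routing network with one token, in which $f_i^0(k)=\lceil k/2\rceil$ and $f_i^1(k)=\lfloor k/2\rfloor$.

A node which is left $k$ times uses each of its arcs at least $\lfloor k/2\rfloor$ times, and the destination is entered at most once. By induction on $\ell$, a node at distance $\ell$ from the destination is left at most $2^{\ell+1}-1$ times. So the run is finite, and Theorem 5.1 applies with $N=2^{n+1}$. The number of linear systems follows from Theorem 2.3. ∎

## 6 Concluding Remarks

The reweighting method puts no restriction on how step $(*)$ is carried out. For any sufficient matrix one may apply the criss-cross method [7] to the LCP of Lemma 3.1. The number of pivots per round is then bounded in terms of $n$ alone. For fixed $n$, this solves (1.1) with $O(\log N)$ pivots, without a nondegeneracy assumption.

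Theorem 2.1 shows that long monotone chains add no difficulty, up to a polynomial factor, to the sufficient LCP. The complexity of the sufficient LCP itself remains open. Any polynomial algorithm for it would extend at once to (1.1).

Finally, our results concern the linear case only. The proof of Lemma 4.1 uses just the signs of a difference of two solutions, and such signs are available in an oriented matroid through elimination. A chord, on the other hand, is a new line through two given points. We leave open whether the reduction theorem has a counterpart for all sufficient oriented matroids in the sense of [7].
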